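# A short proof of a corrected pinning theorem for collective behaviors induced by epidemic spread

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Yang, Xu, Feng and Fu on pinning control driven by an SIS epidemic. That theorem asserts global stability of an endemic equilibrium and gives a criterion for behavior synchronization. Two four-node examples show that both assertions are false as printed, so we prove a corrected theorem. The network is connected, some infection is initially present, the local dynamics is QUAD, and the infection rate exceeds the reciprocal of the spectral radius of the contact matrix. One linear differential inequality for the reciprocals of the infection probabilities gives persistence for arbitrary behavioral errors, and convergence when the normalized squared errors converge. When the inhibition factors are constant, it gives a unique endemic equilibrium, its global stability and an explicit exponential rate. Synchronization then follows from the standard quadratic estimate, under a criterion involving the least eigenvalue of the pinned Laplacian. For constant inhibition factors, this criterion is necessary and sufficient for reaching the target throughout a given QUAD class.

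**Keywords:** SIS model; Behavior synchronization; Pinning control; Global stability

## 1. Introduction

An epidemic changes how people behave, and their behavior in turn changes the epidemic. Sun, Lou, Duan and Fu [2] modelled this interaction by coupling a quenched mean-field epidemic to an adaptively synchronizing network. Yang, Xu, Feng and Fu [1] then introduced pinning controllers whose gains are proportional to the infection probabilities. Their main result, Theorem 3 of [1], asserts that above a threshold the endemic equilibrium is globally asymptotically stable, and that a matrix inequality involving the second Laplacian eigenvalue guarantees synchronization. All references to [1] are to its arXiv version.

Each assertion has a classical counterpart. For constant contact rates, global stability is due to Lajmanovich and Yorke [3], who used extremal ratios between a solution and the equilibrium. Later proofs use Metzler matrices [4], positive systems [5] or a weighted maximum norm [6]. Mei, Mohagheghi, Zampieri and Bullo [7] obtain existence by iteration from a Perron vector, and uniqueness from an extremal ratio. Stability is usually proved by finding a nonincreasing Lyapunov function and then analyzing limit sets. The argument in [1] uses a logarithmic function, in the manner of [8]. At and below the threshold, explicit decay bounds were recently derived by comparison with a scalar Riccati equation [9]. For constant pinning gains, Chen, Liu and Lu [10] proved synchronization with a quadratic Lyapunov function.

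Theorem 3 of [1] cannot be proved as stated, for two reasons. Its proof bounds the Laplacian from below by its second eigenvalue, which fails on constant vectors. It also treats the inhibition factors as constants in the equilibrium equations, although they may oscillate forever while the errors tend to zero. We show that each gap makes the corresponding conclusion false.

The contributions of this work are the following. Firstly, we give a short proof of the corrected epidemic assertion. We keep the extremal ratios of [3] but invert them, as in Bernoulli's solution of the logistic equation. This yields $\dot W\le-\kappa W$ with $\kappa$ independent of the solution. Uniqueness, stability, attraction and persistence all follow from this inequality. No invariance principle, linearization, graph-theoretic identity or theorem on monotone flows is needed, and time-varying inhibition is covered by the same computation. Secondly, we deduce the corrected synchronization criterion and show that it is optimal over each QUAD class when the inhibition factors are constant. The quadratic estimate in this step is that of [10], and we claim no novelty for it. Finally, we give the two counterexamples.

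Section 2 presents the models and two elementary lemmas. Section 3 treats the epidemic system and then the two control strategies of [1]. Section 4 contains the counterexamples, and Section 5 concludes.

**Notations.** We write $\Gamma=[0,1]^N$, $\mathbf 1=(1,\dots,1)^T$ and $[a]_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$ and the Kronecker product is $\otimes$. Vectors are compared entrywise, and symmetric matrices are compared as quadratic forms. The least eigenvalue of a symmetric matrix is $\lambda_{\min}(\cdot)$.

## 2. Models and Preliminaries

### 2.1. Mathematical models

#### A. Complex dynamical network model

Consider a connected undirected graph on $N\ge2$ nodes with adjacency matrix $A=(a_{ij})$ and Laplacian $L=(l_{ij})$. Let $\lambda_2$ be the second smallest eigenvalue of $L$. The behavior $x_i\in\mathbb R^n$ of node $i$ obeys

$$\dot x_i=f(x_i)-\sum_{j=1}^N l_{ij}x_j+u_i. \tag{1}$$

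The target $s$ solves $\dot s=f(s)$ on $[0,\infty)$. The errors are $e_i=x_i-s$, and $e=(e_1^T,\dots,e_N^T)^T$.

#### B. SIS epidemic dynamics model

The infection probabilities $\rho=(\rho_1,\dots,\rho_N)^T\in\Gamma$ obey

$$\dot\rho_i=-\rho_i+\lambda\varphi_i(1-\rho_i)(A\rho)_i,\qquad \varphi_i=1-\alpha w_i\rho_i, \tag{2}$$

where $\lambda>0$ and $0\le\alpha<1$. We abbreviate (2) as $\dot\rho=F(\rho,w)$, and write $\Lambda$ for the spectral radius of the matrix $A$ in (2).

#### C. SIS epidemic controlling synchronization model

The two systems are coupled by

$$u_i=-d_i\rho_ie_i,\qquad w_i=\frac{\|e_i\|^2}{\|e\|^2}, \tag{3}$$

where $d_i>0$ at pinned nodes and $d_i=0$ elsewhere. The value of $w$ at $e=0$ is not specified in [1]. We set it to $0$, although any value in $\Gamma$ would do. Solutions are locally absolutely continuous and satisfy the equations almost everywhere.

**Remark 1.** The equilibrium equations in [1] treat the $\varphi_i$ as constants in $[1-\alpha,1]$. We call the system with such constants the *frozen model*. Section 3 uses only that the matrix in (2) is nonnegative and irreducible, and uses no relation between it and $L$. It therefore covers the frozen model: in (2), replace $A$ by $\operatorname{diag}(\varphi_i)A$ and $\alpha$ by $0$. The new spectral radius is at least $1-\alpha$ times the old one. Hence the threshold hypothesis of [1], recalled below, implies our hypothesis $\lambda\Lambda>1$ in both models.

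### 2.2. Preliminaries

**Definition 1.** Let $P=\operatorname{diag}(p_k)>0$, $\Delta=\operatorname{diag}(\delta_k)$ and $\eta>0$. A continuous map $f$ belongs to $\mathrm{QUAD}(P,\Delta,\eta)$ if

$$(x-y)^TP\big(f(x)-f(y)-\Delta(x-y)\big)\le-\eta\|x-y\|^2\qquad\text{for all }x,y\in\mathbb R^n.$$

With $\gamma=\max_k(\delta_k-\eta/p_k)$, this implies

$$(x-y)^TP\big(f(x)-f(y)\big)\le\gamma\,(x-y)^TP(x-y). \tag{4}$$

Theorem 3 of [1] assumes $f\in\mathrm{QUAD}(P,\Delta,\eta)$ and $\lambda>1/((1-\alpha)\Lambda)$. It asserts that an endemic equilibrium $\rho^*$ is globally asymptotically stable, and that $x_i-x_j\to0$ for all $i,j$ provided that

$$\big(-\eta-\lambda_2\lambda_{\min}(P)\big)I_{Nn}+I_N\otimes(P\Delta)-\operatorname{diag}\big(d_i(\rho_i^*-\varepsilon)\big)\otimes P<0, \tag{5}$$

where $\varepsilon>0$ is small.

We need two standard facts. The proof of the first follows [7].

**Lemma 1.** *For measurable $w:[0,\infty)\to\Gamma$, the set $\Gamma$ is positively invariant for (2). If $\rho(0)\in\Gamma\setminus\{0\}$, then $\rho_i(t)>0$ for all $i$ and all $t>0$.*

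*Proof.* The field is locally Lipschitz in $\rho$, uniformly in $t$. On $\Gamma$ we have $F_i\ge0$ where $\rho_i=0$, and $F_i=-1$ where $\rho_i=1$. This gives invariance.

Each $\mathrm e^t\rho_i(t)$ is nondecreasing. So if $\rho_i(T)=0$ with $T>0$, then $\rho_i$ vanishes on $[0,T]$. By (2), so does every $\rho_j$ with $a_{ij}>0$. Irreducibility then gives $\rho(0)=0$. ∎

**Lemma 2.** *The maximum $W$ of finitely many locally absolutely continuous functions $g_i$ is locally absolutely continuous. For almost every $t$, we have $\dot W(t)=\dot g_i(t)$ for each $i$ attaining the maximum.*

*Proof.* The maximum is a Lipschitz function of the $g_i$. At almost every $t$ all these functions are differentiable, and the nonnegative function $W-g_i$ has derivative zero wherever it vanishes. ∎

## 3. Main Results

Theorems 1–3 together form the corrected version of Theorem 3 of [1].

### 3.1. Analysis of the infectious disease system

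In this subsection $w(t)\in\Gamma$ is an arbitrary measurable input, so the results hold whatever the behavioral system does.

**Theorem 1.** *If $\lambda\Lambda>1$, then for each $v\in\Gamma$ there is $\rho^v\in(0,1)^N$ with $F(\rho^v,v)=0$.*

*Proof.* We take a maximal subsolution, as in Perron's method. By the Perron–Frobenius theorem, $A\omega=\Lambda\omega$ for a vector $\omega$ with positive entries. For small $c>0$ we have $c\omega\in\Gamma$ and

$$F_i(c\omega,v)=c\omega_i\big[\lambda\Lambda(1-\alpha v_ic\omega_i)(1-c\omega_i)-1\big]\ge0.$$

Let $r$ maximize $\sum_i r_i$ on the nonempty compact set $\{r: c\omega\le r\le\mathbf 1,\ F(r,v)\ge0\}$. Every $r_i<1$, since otherwise $F_i(r,v)=-1$. If $F_i(r,v)>0$, a small increase of $r_i$ keeps $F_i$ positive and decreases no other $F_j$, contradicting maximality. Hence $F(r,v)=0$. ∎

Write $\underline\rho=\rho^{\mathbf 1}$ and $\overline\rho=\rho^{0}$. In the frozen model $F$ does not depend on $v$, and the two coincide.

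**Theorem 2.** *Let $\lambda\Lambda>1$, and let $\rho$ solve (2) with $\rho(0)\in\Gamma\setminus\{0\}$.*

*(a) Suppose that $w\equiv v$ is constant, and put $\kappa=\min_i\rho_i^v/(1-\rho_i^v)$. Whenever $\rho(t_0)$ has positive entries and $t\ge t_0$,*

$$\max_i\Big|\frac{\rho_i^v}{\rho_i(t)}-1\Big|\le \mathrm e^{-\kappa(t-t_0)}\max_i\Big|\frac{\rho_i^v}{\rho_i(t_0)}-1\Big|. \tag{6}$$

*Thus $\rho^v$ is the only equilibrium in $\Gamma\setminus\{0\}$, and it is globally asymptotically stable there. This applies in particular to the frozen model.*

*(b) If $w(t)\to v$, then $\rho(t)\to\rho^v$.*

*(c) For arbitrary $w$, there are $C,\kappa'>0$ such that*

$$\underline\rho_i-C\mathrm e^{-\kappa' t}\le\rho_i(t)\le\overline\rho_i+C\mathrm e^{-\kappa' t}\qquad\text{for all }i\text{ and }t\ge0.$$

*Proof.* Fix $v\in\Gamma$, define $\kappa$ as in (a), and put

$$\rho^*=\rho^v,\qquad \varphi_i^*=1-\alpha v_i\rho_i^*,\qquad z_i=\rho_i^*/\rho_i.$$

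Take $t_0$ with $\rho(t_0)$ positive. By Lemma 1, any $t_0>0$ will do. Suppose that a sign $\sigma=\pm1$ and a number $h\ge0$ satisfy

$$\sigma\alpha\,(w_i(t)-v_i)\le(1-\alpha)h\qquad\text{for all }i\text{ and }t\ge t_0. \tag{7}$$

We claim that

$$W=\max_i\,[\sigma(z_i-1)-h]_+\quad\text{satisfies}\quad \dot W\le-\kappa W\quad\text{for almost every }t\ge t_0. \tag{8}$$

By Lemma 2, it suffices to consider a time with $W>0$ and to bound $\sigma\dot z_i$ at an index $i$ maximizing $\sigma z_i$. For this index, $\sigma z_i\rho_j\ge\sigma z_j\rho_j=\sigma\rho_j^*$ for all $j$. The equilibrium equation then gives

$$\sigma z_i(A\rho)_i\ge\sigma(A\rho^*)_i=\frac{\sigma\rho_i^*}{\lambda\varphi_i^*(1-\rho_i^*)}.$$

Since $\dot z_i=-z_i\dot\rho_i/\rho_i$, it follows that

$$\sigma\dot z_i\le\sigma z_i\Big[1-\frac{\varphi_i(1-\rho_i)}{\varphi_i^*(1-\rho_i^*)}\Big]=\frac{\rho_i^*}{1-\rho_i^*}\Big[-\sigma(z_i-1)+(1-\rho_i)\frac{\sigma(\varphi_i^*-\varphi_i)}{\rho_i\varphi_i^*}\Big]. \tag{9}$$

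As $W>0$, we have $\sigma\rho_i^*>\sigma\rho_i$. Together with (7), this yields

$$\sigma(\varphi_i^*-\varphi_i)=\sigma\alpha(w_i\rho_i-v_i\rho_i^*)\le\sigma\alpha(w_i-v_i)\rho_i\le(1-\alpha)h\rho_i\le h\rho_i\varphi_i^*.$$

So the last bracket in (9) is at most $-\sigma(z_i-1)+h=-W$, which proves (8). Consequently $W(t)\le \mathrm e^{-\kappa(t-t_0)}W(t_0)$. We also note that, for every $j$,

$$\sigma(\rho_j^*-\rho_j)=\rho_j\,\sigma(z_j-1)\le W+h. \tag{10}$$

For (a), take $h=0$ and both signs. This gives (6), which implies stability and attraction, and hence uniqueness. For (b), condition (7) holds for both signs and any $h>0$ once $t_0$ is large, so (10) gives $\limsup|\rho_j-\rho_j^v|\le h$. For (c), apply (10) with $h=0$, first for $(\sigma,v)=(1,\mathbf 1)$ and then for $(\sigma,v)=(-1,0)$, and enlarge $C$ to cover $[0,t_0]$. ∎

**Remark 2.** In the classical case $\alpha=0$, the last term of (9) is absent. The proof of global stability then ends at (9).

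**Remark 3.** The threshold is sharp. If $\lambda\Lambda\le1$, put $m=\max_i\rho_i/\omega_i$. At a maximizing index, $\dot m\le-m+(1-\rho_i)m=-\omega_im^2$ almost everywhere. Hence $\rho\to0$ for every input $w$.

### 3.2. Synchronization of the controlled network

#### A. Control of the infected individuals

**Theorem 3.** *Let $\lambda\Lambda>1$, and consider (1)–(3) with $\rho(0)\in\Gamma\setminus\{0\}$.*

*(a) Let $f\in\mathrm{QUAD}(P,\Delta,\eta)$ and $D=\operatorname{diag}(d_ib_i)$, where $b_i\le\liminf_{t\to\infty}\rho_i(t)$. One may always take $b=\underline\rho$, and one may take $b=\lim\rho(t)$ when this limit exists. Then $e(t)\to0$ exponentially, provided that*

$$-\eta I_{Nn}+I_N\otimes(P\Delta)-(L+D)\otimes P<0, \tag{11}$$

*or equivalently $\gamma<\lambda_{\min}(L+D)$.*

*(b) Let $\overline D=\operatorname{diag}(d_i\overline\rho_i)$. If $\gamma\ge\lambda_{\min}(L+\overline D)$, then $e(t)\not\to0$ for some $f\in\mathrm{QUAD}(P,\Delta,\eta)$, some target and some initial behaviors.*

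*In particular, in the frozen model with endemic equilibrium $\rho^*$, condition (11) with $b=\rho^*$ holds if and only if $e(t)\to0$ for all $f\in\mathrm{QUAD}(P,\Delta,\eta)$, all targets and all initial behaviors.*

*Proof.* (a) The choice $b=\underline\rho$ is allowed by Theorem 2(c). After reordering coordinates, the matrix in (11) is block diagonal with blocks $p_k[(\delta_k-\eta/p_k)I_N-(L+D)]$. This proves the equivalence.

With $k_i(t)=d_i\rho_i(t)$ and $K(t)=\operatorname{diag}(k_i(t))$, the errors satisfy

$$\dot e_i=f(x_i)-f(s)-\sum_jl_{ij}e_j-k_i(t)e_i. \tag{12}$$

Following [10], let $V=\frac12\sum_ie_i^TPe_i$. By (4),

$$\dot V\le e^T\big[(\gamma I_N-L-K(t))\otimes P\big]e\le2\big[\gamma-\lambda_{\min}(L+K(t))\big]V.$$

This excludes blow-up in finite time. Put $\varepsilon=\frac12(\lambda_{\min}(L+D)-\gamma)>0$. For large $t$ we have $K(t)\ge D-\varepsilon I_N$, and hence $\dot V\le-2\varepsilon V$.

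(b) Take $f(x)=(\Delta-\eta P^{-1})x$ and $s=0$. Choose a coordinate attaining the maximum that defines $\gamma$, and let $y_i$ be this coordinate of $x_i$. Then $\dot y=(\gamma I_N-L-K(t))y$. Start from $y(0)=\mathbf 1$. The off-diagonal coefficients are nonnegative, so $y(t)\ge0$.

By the Perron–Frobenius theorem, the least eigenvalue of $L+\overline D$ has an eigenvector $q$ with positive entries. Theorem 2(c) gives a constant $C'$ with

$$\frac{d}{dt}\,q^Ty\ge q^T(\overline D-K(t))y\ge-C'\mathrm e^{-\kappa't}\,q^Ty.$$

Thus $q^Ty(t)\ge \mathrm e^{-C'/\kappa'}q^T\mathbf 1>0$ for all $t$.

The last assertion follows from (a) and (b), because $\underline\rho=\overline\rho=\rho^*$ in the frozen model. ∎

**Remark 4.** When $\rho(t)\to\rho^*$, we may take $b_i=\rho_i^*-\varepsilon$. Then (11) is exactly (5) with $\lambda_2\lambda_{\min}(P)I_{Nn}$ replaced by $L\otimes P$.

#### B. Control of the infected and susceptible individuals

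The second strategy of [1] divides the nodes into groups $G_1$ and $G_2$, with targets $s_1$ and $s_2$ solving $\dot s_k=f(s_k)$. Now $e_i=x_i-s_k$ for $i\in G_k$, the weights $w_i$ are as in (3), and

$$u_i=-d_i\rho_ie_i\quad(i\in G_1),\qquad u_i=-\beta\xi_i(1-\rho_i)e_i\quad(i\in G_2), \tag{13}$$

where $d_i,\beta,\xi_i\ge0$.

It is assumed in [1] that all four blocks of $L$ have zero row sums. For a graph Laplacian this forces the off-diagonal blocks to vanish, contrary to connectedness. To obtain a nonvacuous statement, we allow signed behavioral couplings and keep the contact matrix $A$ nonnegative and irreducible.

**Theorem 4.** *Let $L$ be a symmetric matrix whose four blocks have zero row sums. Let $f\in\mathrm{QUAD}(P,\Delta,\eta)$, $\lambda\Lambda>1$ and $\rho(0)\in\Gamma\setminus\{0\}$. Let $D$ be diagonal, with entries $d_i\underline\rho_i$ on $G_1$ and $\beta\xi_i(1-\overline\rho_i)$ on $G_2$. If (11) holds, then under (13) we have $x_i-s_k\to0$ exponentially for all $i\in G_k$, $k=1,2$. If $\rho(t)$ converges, its limit may replace both $\underline\rho$ and $\overline\rho$.*

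*Proof.* The row-sum condition gives $\sum_jl_{ij}x_j=\sum_jl_{ij}e_j$. So (12) holds with the appropriate target and with the gains $k_i(t)$ of (13). By Theorem 2(c), or by the assumed convergence, $\liminf k_i(t)\ge D_{ii}$. The proof of Theorem 3(a) now applies unchanged. ∎

## 4. Counterexamples

Both examples use the complete graph on four nodes, for which $L=4I_4-\mathbf 1\mathbf 1^T$, $\lambda_2=4$ and $\Lambda=3$. Take $\alpha=\frac12$ and $\lambda=1$, so that $\lambda>1/((1-\alpha)\Lambda)=\frac23$. Only node 1 is pinned, with an arbitrary strength $d>0$. The target is $s=0$, and $\rho(0)\in\Gamma\setminus\{0\}$ is arbitrary.

**Example 1 (condition (5) does not imply synchronization).** Let $n=1$ and $f(x)=2x$, so that $f\in\mathrm{QUAD}(1,3,1)$. Whenever $\varepsilon\le\rho_1^*$, the left side of (5) is at most $(-1-4+3)I_4$. Thus (5) holds.

Start from $x(0)=\mathbf 1$. Then $x_2=x_3=x_4=:y$ for all time, and

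$$\dot x_1=3y-(1+d\rho_1)x_1,\qquad \dot y=y+x_1.$$

Both variables stay positive. Hence $y\ge \mathrm e^t$ and $\dot x_1\ge3\mathrm e^t-(1+d)x_1$, so $x_1\to\infty$. Moreover,

$$\frac{d}{dt}(y-x_1)=-2(y-x_1)+d\rho_1x_1.$$

Since $\liminf\rho_1>0$ by Theorem 2(c), we get $x_2-x_1\to\infty$.

So synchronization fails for every control strength, and the same argument applies to the frozen model. Here $\lambda_{\min}(L+D)\le1<\gamma=2<\lambda_2$, as the test vector $(0,1,1,1)^T$ shows. The bound $1$ for a single pinned node is known from the theory of grounded Laplacians [11].

**Example 2 (the infection probabilities need not converge).** Let $n=2$ and

$$f(x)=Mx,\qquad M=\begin{pmatrix}0&-2\\ \tfrac12&0\end{pmatrix},\qquad P=\begin{pmatrix}1&0\\0&4\end{pmatrix}.$$

Since $PM$ is skew-symmetric, $f\in\mathrm{QUAD}(P,P^{-1},1)$ and $\gamma=0$. The left side of (5) is at most $-4I_8$ for $\varepsilon\le\rho_1^*$. Condition (11) with $b=\underline\rho$ also holds, because $L+D>0$. Put $\theta_i=t+2\pi i/3$ and

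$$x_1=0,\qquad x_i=\mathrm e^{-4t}(2\cos\theta_i,\ \sin\theta_i)^T\quad(i=2,3,4).$$

Then $\sum_ix_i=0$, $u_i=0$ and $\dot x_i=(M-4I_2)x_i$. So (1) holds whatever $\rho$ is, and the errors tend to zero. However, $\|e\|^2=\frac{15}2\mathrm e^{-8t}$, and

$$w_2(t)=\tfrac13+\tfrac15\cos2\theta_2.$$

Suppose that the corresponding solution $\rho(t)$ of (2) converges. By Theorem 2(c), its limit lies in $(0,1)^4$. Then (2) gives $\dot\rho_2=c_0-c_1\cos2\theta_2+o(1)$, with constants $c_0$ and $c_1>0$. Integrating,

$$\rho_2(t+\pi/2)-\rho_2(t)=\tfrac{\pi}{2}c_0+c_1\sin2\theta_2(t)+o(1).$$

The left side tends to zero and the right side does not, a contradiction. Hence no endemic equilibrium attracts these solutions, and the hypothesis on $w$ in Theorem 2(b) cannot simply be dropped.

## 5. Conclusions

Both assertions of the main theorem of [1] fail as printed, and we have proved corrected forms of both under the weaker threshold $\lambda\Lambda>1$. For nonzero initial infection, the single inequality (8) places the epidemic asymptotically between two positive vectors. It gives convergence when the error weights converge, and global stability with an explicit rate when the weights or the inhibition factors are constant. For QUAD dynamics, synchronization follows under (11). In the frozen model, no weaker condition guarantees convergence to the target throughout the QUAD class.

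## References

[1] P. Yang, Z. Xu, J. Feng, X. Fu, Feedback pinning control of collective behaviors aroused by epidemic spread on complex networks, arXiv:1806.06651 (2018).

[2] M. Sun, Y. Lou, J. Duan, X. Fu, Behavioral synchronization induced by epidemic spread in complex networks, Chaos 27 (2017).

[3] A. Lajmanovich, J. A. Yorke, A deterministic model for gonorrhea in a nonhomogeneous population, Math. Biosci. 28 (1976) 221–236.

[4] A. Fall, A. Iggidr, G. Sallet, J. J. Tewa, Epidemiological models and Lyapunov functions, Math. Model. Nat. Phenom. 2 (2007).

[5] A. Khanafer, T. Başar, B. Gharesifard, Stability of epidemic models over directed graphs: a positive systems approach, Automatica 74 (2016) 126–134.

[6] J. Liu, P. E. Paré, A. Nedić, C. Y. Tang, C. L. Beck, T. Başar, Analysis and control of a continuous-time bi-virus model, IEEE Trans. Automat. Control 64 (2019) 4891–4906.

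[7] W. Mei, S. Mohagheghi, S. Zampieri, F. Bullo, On the dynamics of deterministic epidemic propagation over networks, Annu. Rev. Control 44 (2017) 116–128; arXiv:1701.03137.

[8] H. Guo, M. Y. Li, Z. Shuai, A graph-theoretic approach to the method of global Lyapunov functions, Proc. Amer. Math. Soc. 136 (2008) 2793–2802.

[9] R. Persoons, P. Van Mieghem, The NIMFA conjecture – a proof for humans, arXiv:2612.34343 (2026).

[10] T. Chen, X. Liu, W. Lu, Pinning complex networks by a single controller, IEEE Trans. Circuits Syst. I 54 (2007) 1317–1326; arXiv:math-ph/0601030.

[11] H. Liu, X. Xu, J.-A. Lu, G. Chen, Z. Zeng, Optimizing pinning control of complex dynamical networks based on spectral properties of grounded Laplacian matrices, arXiv:1804.10818 (2018).
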